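\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newcommand\Ec{\mathcal{E}}

\title{Packet Transmission Energy under the Normal Approximation: Exact Convexity Range and a Sharp Packet-Size Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the energy needed to send $N$ bits over a Gaussian channel with error probability $\epsilon<1/2$, as a function of the code blocklength. The rate follows the normal approximation with the exact channel dispersion, and the blocklength is a real variable. Xu, Chang, Lin, Shen and Zhu gave a sufficient condition for this function to be convex, which requires a signal-to-noise ratio above $5.4$~dB. We determine its exact ranges of monotonicity and convexity. The energy is convex at all blocklengths if and only if $N\ln2\ge\frac32[Q^{-1}(\epsilon)]^2$. Smaller packets have exactly one energy minimum, followed by exactly one inflection point. In both cases the energy is log-convex wherever it decreases. Consequently, offline first-in-first-out packet scheduling with idling allowed reduces to a convex program for all packet sizes. For $\epsilon\le Q(1)$, we also prove that the least energy within a given blocklength is jointly log-convex in that blocklength and $\epsilon$. Finally, for $d$ parallel channels with a fixed power split, we show that the same packet-size threshold is necessary and sufficient for convexity at all blocklengths of at least $\sqrt d\,[Q^{-1}(\epsilon)]^2$, and that the order $\sqrt d$ cannot be lowered.
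\end{abstract}

\section{Introduction}
A wireless transmitter can save energy by spreading a packet over more channel uses, as far as the packet deadlines permit. Energy-efficient scheduling algorithms exploit this tradeoff \cite{Uysal,Wang}. Their optimality rests on the energy being decreasing and convex in the transmission time, which is immediate from the Shannon capacity formula.

For short packets, the Shannon formula is commonly replaced by the normal approximation of \cite{PPV}. The energy then becomes an implicit function of the blocklength. Work \cite{Xu16} formulated the resulting scheduling problem. Its main theorem states that the energy is convex between a minimum blocklength $\hat m>3[Q^{-1}(\epsilon)]^2$ and a finite bound $g_C$, where $\epsilon$ is the error probability and $Q$ is the Gaussian tail function. Throughout that range the signal-to-noise ratio (SNR) exceeds $e^{3/2}-1$, or $5.4$~dB. Beyond it, \cite{Xu16} treats the problem as non-convex and computes stationary points.

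Several later works have addressed parts of this question. Work \cite[Lemma~1]{Xu20} showed that the energy of an $N$-bit packet decreases on $[\hat m,\infty)$ if $Q^{-1}(\epsilon)/\sqrt N\le2\sqrt{\ln2}/(4-\sqrt2)$. That lemma does not address convexity. Works \cite{Sun17,Ren} replaced the channel dispersion by one, which makes the energy explicit. For this surrogate, \cite{Sun17} found a single minimum followed by a single inflection point (see also \cite{Sun19}), and \cite{Ren} obtained convexity on a bounded range by a log-convexity argument. However, the surrogate diverges as the blocklength grows, whereas the energy under the exact dispersion has a finite limit. Keeping the exact dispersion, \cite[Lemma~1]{Zhu} proved that the error probability is jointly convex in blocklength and power, provided that $\epsilon\le0.1$, the SNR is at least $0$~dB, and the rate is not too small. To our knowledge, the exact convexity range of the energy has not been determined.

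In this paper, we determine that range. The key observation is that the logarithms of the blocklength and of the energy are both explicit \emph{convex} functions of the capacity $\ln(1+\mathrm{SNR})$. All results concern the normal approximation with a real-valued blocklength and $\epsilon<1/2$. The contributions are the following.
\begin{itemize}
\item We find the signs of the first two derivatives of the energy at every blocklength. Global monotonicity and global convexity are each equivalent to $N\ln2\ge\frac32[Q^{-1}(\epsilon)]^2$. For $\epsilon=10^{-5}$, this means $N\ge40$ bits. Below the threshold, the minimum and the inflection point are given by the roots of two explicit increasing functions.
\item For $\epsilon\le Q(1)\approx0.159$, we prove joint convexity results in blocklength and error probability. They remove the SNR and rate conditions from \cite[Lemma~1]{Zhu}. We also cover the third-order term of the normal approximation, on an explicit blocklength range.
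\item We show that the threshold is unchanged for $d$ parallel channels with arbitrary gains and a fixed power split. Here convexity is obtained for blocklengths of at least $\sqrt d\,[Q^{-1}(\epsilon)]^2$, and a restriction of this order is unavoidable.
\item We deduce that the scheduling problem treated as non-convex in \cite{Xu16} is always convex. If idling is allowed, the problem without artificial blocklength bounds reduces to a convex program for all packet sizes.
\end{itemize}

{\bf Synopsis:} Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the results on the energy function, and Section~\ref{sec:sched} applies them to scheduling. Section~\ref{sec:num} evaluates the formulas in examples, and Section~\ref{sec:concl} concludes. The main proofs are in the appendices.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{System Model and Finite Blocklength Codes}
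We use the model of \cite{Xu16}. A transmitter serves $K$ packets in their order of arrival. Packet $k$ has $N_k>0$ bits, arrival time $G_k$, deadline $D_k$ and target error probability $\epsilon_k\in(0,1/2)$. It is sent over a complex Gaussian channel with unit noise power and known power gain $h_k>0$. We drop the index $k$ when discussing one packet, and write
\[
L\triangleq N\ln2,\qquad q\triangleq Q^{-1}(\epsilon)>0 .
\]
Under the normal approximation \cite{PPV}, the blocklength $m$ and the power $p$ satisfy
\begin{equation}\label{eq:NA}
m\ln(1+hp)-q\sqrt{m\left(1-\frac1{(1+hp)^2}\right)}=L .
\end{equation}
For each real $m>0$, this equation has a unique solution $p=P(m)>0$ (see Proposition~\ref{prop:mono}). The energy function is $E(m)\triangleq mP(m)$.

\subsection{Packet Scheduling Problem}
Let $\hat m>0$ be the smallest admissible blocklength and $P_{\max}$ the power limit. Since $P_k$ is decreasing, these two restrictions amount to $m_k\ge\ell_k\triangleq\max\{\hat m,P_k^{-1}(P_{\max})\}$. With $G_1=0$ and $G_{K+1}=D_K$, the offline problem of \cite{Xu16} is
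\begin{equation}\label{eq:P}
\min_{\{m_k\}}\ \sum_{k=1}^KE_k(m_k)\quad\text{s.t.}\quad G_{k+1}\le\sum_{i=1}^km_i\le D_k,\quad m_k\ge\ell_k,\quad\forall k .
\end{equation}
This formulation forbids idling. To justify that restriction, \cite{Xu16} adds constraints $m_k\le g_{E_k}$, where $g_{E_k}$ is an explicit number such that $E_k$ decreases on $[\hat m,g_{E_k}]$ \cite[Proposition~1]{Xu16}.

We also consider the problem in which the start times $s_k$ are free:
\begin{equation}\label{eq:Pidle}
\min_{\{s_k,m_k\}}\ \sum_{k=1}^KE_k(m_k)\quad\text{s.t.}\quad s_k\ge G_k,\quad s_k+m_k\le\min\{D_k,s_{k+1}\},\quad m_k\ge\ell_k,\quad\forall k,
\end{equation}
where $s_{K+1}\triangleq D_K$. Both feasible sets are polyhedra, so the difficulty lies in the shape of $E_k$.

\section{Monotonicity and Convexity of $E(m)$}\label{sec:main}
\subsection{Exact Ranges}
We use $t=\ln(1+hp)>0$ as a parameter. Define
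\begin{align}
f(t)&\triangleq\frac{e^t-1}{t},& a(t)&\triangleq(\ln f)'(t)=\frac1{1-e^{-t}}-\frac1t,\\
\nu(t)&\triangleq\frac{1-e^{-2t}}{t},& b(t)&\triangleq-(\ln\nu)'(t)=\frac1t-\frac2{e^{2t}-1},\\
w(t)&\triangleq\frac14\Big(q\sqrt{\nu(t)}+\sqrt{q^2\nu(t)+4L}\Big)^2,&\theta(t)&\triangleq\sqrt{\frac{q^2\nu(t)}{q^2\nu(t)+4L}} .\label{eq:w}
\end{align}
As noted in \cite{Xu16}, equation \eqref{eq:NA} is quadratic in $\sqrt m$. In our notation it reads $mt-q\sqrt{\nu(t)}\sqrt{mt}=L$, so that
\begin{equation}\label{eq:param}
m=M(t)\triangleq\frac{w(t)}t,\qquad hE=w(t)f(t).
\end{equation}
The behavior of $E$ is governed by the packet-size condition
\begin{equation}\label{eq:thr}
N\ln2\ \ge\ \tfrac32\,[Q^{-1}(\epsilon)]^2 .
\end{equation}

\begin{Proposition}\label{prop:mono}
Let $N>0$ and $\epsilon\in(0,1/2)$.\\
{\rm\bf(a)} $P$ is a smooth decreasing bijection of $(0,\infty)$, and $hE(m)\to L+q^2+q\sqrt{q^2+2L}$ as $m\to\infty$.\\
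{\rm\bf(b)} If \eqref{eq:thr} holds, then $E'(m)<0$ for all $m>0$. In this case we set $m_E\triangleq\infty$.\\
{\rm\bf(c)} If \eqref{eq:thr} fails, then the strictly increasing function $a-\theta b$ has a unique zero $t_E>0$. With $m_E\triangleq M(t_E)$, we have $E'(m)<0$ for $m<m_E$ and $E'(m)>0$ for $m>m_E$.
\end{Proposition}
{\bf Proof:} See Appendix~\ref{app:mono}. \hfill$\blacksquare$

To describe the curvature, let $c(t)\triangleq t\coth t$ and
\begin{equation}\label{eq:Psi}
\Psi(t)\triangleq\frac{1/\theta(t)-1+c'(t)}{b(t)}+c(t)-2+\frac{t\,b(t)}2\big(1-\theta(t)\big)\big(3+\theta(t)\big).
\end{equation}
The following is our main result.

\begin{Theorem}\label{thm:main}
Let $N>0$ and $\epsilon\in(0,1/2)$.\\
{\rm\bf(a)} If \eqref{eq:thr} holds, then $E''(m)>0$ for all $m>0$.\\
{\rm\bf(b)} If \eqref{eq:thr} fails, then the strictly increasing function $\Psi$ has a unique zero $t_C>0$. With $m_C\triangleq M(t_C)$, we have $E''(m)>0$ for $m<m_C$ and $E''(m)<0$ for $m>m_C$. Moreover, $m_E<m_C$.\\
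{\rm\bf(c)} In both cases, $\ln E$ is strictly convex on $\{m>0:m\le m_E\}$.
\end{Theorem}
{\bf Proof:} See Appendix~\ref{app:main}. \hfill$\blacksquare$

Thus $E$ is globally convex if and only if it is globally decreasing, and both are equivalent to \eqref{eq:thr}. The points $m_E$ and $m_C$ do not depend on $h$, and each is found by one bisection.

\begin{Remark}{\rm
Theorem~1 of \cite{Xu16} assumes $\tau\triangleq q/\sqrt{\hat m}<1/\sqrt3$ and asserts convexity on $[\hat m,g_C]$, where
\[
g_C=M(t_0),\qquad t_0=\frac{3+\sqrt{9+12\tau(1-\sqrt3\tau)}}{4(1-\sqrt3\tau)}+\frac\tau2>\frac32 .
\]
Since $a(3/2)>0.62>b(3/2)$ and $\theta<1$, the function $a-\theta b$ is positive at $t_0$. Hence $g_C<m_E$ always, and Theorem~\ref{thm:main} strictly contains that statement. Our proof does not use the second-derivative computation in \cite[Appendix~B]{Xu16}, which omits a mixed partial derivative.}
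\end{Remark}

\begin{Remark}{\rm
The sufficient condition for monotonicity in \cite[Lemma~1]{Xu20} is $N/q^2\ge2.411\ldots$. Proposition~\ref{prop:mono} lowers this constant to $3/(2\ln2)=2.164\ldots$, which is best possible.}
\end{Remark}

\subsection{Joint Convexity and the Third-Order Term}
A transmitter that is granted $m$ channel uses need not occupy all of them. Its least energy is
\[
\bar E(m)\triangleq\min_{0<m'\le m}E(m')=E(\min\{m,m_E\}).
\]
Under \eqref{eq:thr}, $\bar E=E$. We now let the other parameters vary as well.

\begin{Theorem}\label{thm:joint}
{\rm\bf(a)} The functions $\ln\bar E$ and $\ln(1+hP)$ are jointly convex in $(\ln m,\ln q,\ln L)\in\mathbb R^3$.\\
{\rm\bf(b)} For fixed $N$, the functions $\ln\bar E$ and $P$ are jointly convex in $(m,\epsilon)\in(0,\infty)\times(0,Q(1)]$.\\
{\rm\bf(c)} For fixed $N$, let
\[
\varepsilon(m,p)\triangleq Q\left(\frac{m\ln(1+hp)-L}{\sqrt{m(1-(1+hp)^{-2})}}\right),\qquad m,p>0 .
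\]
The set $\{(m,p):\varepsilon(m,p)\le Q(1)\}$ is convex, and $\varepsilon$ is jointly convex on it.\\
{\rm\bf(d)} Let $\epsilon\in(0,1/2)$, and add the third-order term $\frac12\ln m$ {\rm\cite{PPV,Tan}} to the left side of \eqref{eq:NA}. The resulting energy is strictly decreasing and log-convex on $0<m\le4^N\exp(-\max\{3q^2,1\})$.
\end{Theorem}
{\bf Proof:} See Appendix~\ref{app:joint}. \hfill$\blacksquare$

\subsection{Parallel and Multiple-Antenna Channels}
Suppose now that a packet is coded across $d\ge2$ parallel Gaussian channels, each of which receives a fixed fraction of the power $p$. We absorb these fractions into gains $h_1,\dots,h_d>0$. This also describes a known multiple-antenna channel whose input covariance is $p$ times a fixed matrix. The normal approximation becomes (see \cite{Yang})
\begin{equation}\label{eq:NAd}
mC(p)-q\sqrt{mV(p)}=L,
\end{equation}
where
\[
C(p)=\sum_{i=1}^d\ln(1+h_ip),\qquad V(p)=\sum_{i=1}^d\left(1-\frac1{(1+h_ip)^2}\right).
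\]
The left side of \eqref{eq:NAd} vanishes at $p=0$ and tends to infinity with $p$. Let $P^{(d)}(m)$ be the least solution, and let $E^{(d)}(m)\triangleq mP^{(d)}(m)$. The parametrization \eqref{eq:param} no longer applies, but the threshold stays the same.

\begin{Theorem}\label{thm:par}
Let $d\ge2$, $N>0$ and $\epsilon\in(0,1/2)$.\\
{\rm\bf(a)} If \eqref{eq:thr} holds, then for all gains, $E^{(d)}$ is strictly decreasing on $(0,\infty)$ and strictly convex on $[\sqrt d\,q^2,\infty)$.\\
{\rm\bf(b)} If \eqref{eq:thr} fails, then for all gains, $E^{(d)}$ is strictly increasing and strictly concave for all sufficiently large $m$.\\
{\rm\bf(c)} For every sufficiently large $d$, there are gains and a packet size satisfying \eqref{eq:thr} for which $E^{(d)}$ has a negative second derivative at $m=\sqrt d\,q^2/36$.
\end{Theorem}
{\bf Proof:} See Appendix~\ref{app:par}. \hfill$\blacksquare$

\section{Consequences for Offline Scheduling}\label{sec:sched}
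\begin{Proposition}\label{prop:sched}
Consider the model \eqref{eq:NA}, and assume that the problem in question is feasible. Each of the following is a convex program with a unique optimal blocklength vector:\\
{\rm\bf(a)} problem \eqref{eq:P}, if every packet satisfies \eqref{eq:thr};\\
{\rm\bf(b)} problem \eqref{eq:P} with the constraints $m_k\le g_{E_k}$ of {\rm\cite{Xu16}}, for arbitrary packet sizes;\\
{\rm\bf(c)} problem \eqref{eq:Pidle} with the constraints $m_k\le u_k\triangleq\max\{\ell_k,m_{E,k}\}$, for arbitrary packet sizes.\\
The constraints added in {\rm(c)} do not change the optimal solutions of \eqref{eq:Pidle}.
\end{Proposition}
{\bf Proof:} In each case, $m_k$ is confined either to a single point or to an interval on which $E_k$ decreases. By Proposition~\ref{prop:mono} and Theorem~\ref{thm:main}, $E_k$ is strictly convex on any such interval. The feasible sets are compact polyhedra, so an optimum exists and its blocklengths are unique. Finally, suppose that a feasible point of \eqref{eq:Pidle} has $m_k>u_k$. Reducing $m_k$ to $u_k$ with the start times unchanged preserves feasibility, and strictly lowers the energy by Proposition~\ref{prop:mono}(c). \hfill$\blacksquare$

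The problem in (b) is the one to which \cite{Xu16} applies successive upper-bound minimization. Its stationary points are therefore globally optimal. It also meets the strict convexity requirement of the water-filling algorithm of \cite{Wang,Xu16} without the extra constraints $m_k\le g_{C,k}$. The truncation in (c) is the one used in \cite{Sun17} for unit dispersion.

The same reasoning covers two further settings. By Theorem~\ref{thm:par}, part (a) holds for $d$ parallel channels whenever $\hat m\ge\sqrt d\,q_k^2$ for all $k$. By Theorem~\ref{thm:joint}(b), problem \eqref{eq:P} for a single channel remains convex when the $\epsilon_k$ are optimized too, subject to $Q(\sqrt{2L_k/3})\le\epsilon_k\le Q(1)$ and a budget on $\sum_k\epsilon_k$. The power limit is then the convex constraint $P_k(m_k,\epsilon_k)\le P_{\max}$.

\section{Numerical Examples}\label{sec:num}
The values in this section are evaluations of the formulas above and are not used in the proofs. The smallest integer packet sizes satisfying \eqref{eq:thr} are as follows.
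\begin{center}
\begin{tabular}{c|ccccc}
$\epsilon$&$10^{-3}$&$5\times10^{-4}$&$10^{-5}$&$10^{-7}$&$10^{-9}$\\\hline
$N$ (bits)&21&24&40&59&78
\end{tabular}
\end{center}

The example in \cite{Xu16} has $N=1.2\times10^4$, $\epsilon=5\times10^{-4}$ and $\hat m=200$, for which $g_C\approx3\times10^3$. Theorem~\ref{thm:main} gives convexity at every blocklength. The difference matters under loose deadlines, since $E(g_C)$ is about five times $\lim_{m\to\infty}E(m)$. With the same $\epsilon$ and $\hat m$, Theorem~\ref{thm:par} gives convexity on $[\hat m,\infty)$ for up to $341$ parallel channels.

For $N=32$ and $\epsilon=10^{-9}$, condition \eqref{eq:thr} fails. Here $m_E\approx244$ and $m_C\approx394$, so convexity can be lost at moderate blocklengths. For $N=64$ and $\epsilon=10^{-5}$, the range in Theorem~\ref{thm:joint}(d) extends beyond $m=10^{14}$.

\section{Conclusions}\label{sec:concl}
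We have determined exactly where the single-channel energy function of the normal approximation is decreasing and where it is convex. One inequality between packet size and reliability decides whether these properties hold globally, and convexity never fails while the energy is still decreasing. The same inequality governs $d$ parallel channels with a fixed power split, at blocklengths of at least $\sqrt d\,q^2$.

These results describe the normal approximation, and make no claim about its accuracy for optimal codes. They also do not cover power splits that vary with the total power, such as water-filling across the parallel channels. That case is a natural subject for further work.

\appendices
\section{Proof of Proposition \ref{prop:mono}}\label{app:mono}
We have $f(t)=\int_0^1e^{tu}du$ and $\nu(t)=\int_0^2e^{-tu}du$. Hence $(\ln f)''$ and $(\ln\nu)''$ are variances of exponentially tilted uniform distributions, and are positive. It follows that $a'>0$ and $b'<0$. As $t$ runs over $(0,\infty)$, $a$ increases from $1/2$ to $1$, $b$ decreases from $1$ to $0$, and $\nu$ decreases from $2$ to $0$.

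Let $\varphi(u)\triangleq\ln(e^u+\sqrt{1+e^{2u}})$. Then
\[
\varphi'(u)=\frac{e^u}{\sqrt{1+e^{2u}}}\in(0,1),\qquad\varphi''=\varphi'\,(1-\varphi'^2)>0 .
\]
The definition of $w$ in \eqref{eq:w} can be written as
\begin{equation}\label{eq:lnw}
\ln w=\ln L+2\varphi\Big(\ln q-\tfrac12\ln L+\tfrac12\ln\nu(t)-\ln2\Big),
\end{equation}
and $\theta$ is the value of $\varphi'$ at the same argument. Differentiating in $t$ gives
\begin{equation}\label{eq:theta}
(\ln w)'=-\theta b,\qquad\theta'=-\tfrac12b\,\theta(1-\theta^2)<0 .
\end{equation}
By \eqref{eq:param},
\begin{equation}\label{eq:logder}
\frac{d\ln M}{dt}=-\Lambda,\quad\text{where }\Lambda\triangleq\frac1t+\theta b>0,\qquad\frac{d\ln E}{dt}=a-\theta b .
\end{equation}

{\bf Proof of (a):} We have $M'<0$, and $w$ lies between $L$ and $w(0+)=L+q^2+q\sqrt{q^2+2L}$. So $M$ is a decreasing bijection of $(0,\infty)$ with a smooth inverse, and $P(m)=(e^{M^{-1}(m)}-1)/h$. As $m\to\infty$, we have $t\to0$ and $hE\to w(0+)$.

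{\bf Proof of (b) and (c):} By \eqref{eq:logder},
\begin{equation}\label{eq:slope}
\frac{d\ln E}{dm}=-\frac{a-\theta b}{\Lambda M}.
\end{equation}
Since $\theta$ and $b$ are positive and decreasing, $(a-\theta b)'>0$. The limit of $a-\theta b$ at infinity is $1$. Its limit at zero is $\frac12-\theta_0$, where
\[
\theta_0\triangleq\theta(0+)=\frac q{\sqrt{q^2+2L}} .
\]
The inequality $\theta_0\le\frac12$ is exactly \eqref{eq:thr}. If it holds, then $a-\theta b>0$ for all $t>0$. Otherwise $a-\theta b$ changes sign once, from negative to positive. Since $M$ is decreasing, both claims follow from \eqref{eq:slope}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
{\bf Proof of (c):} For $m\le m_E$, the numerator $a-\theta b$ in \eqref{eq:slope} is nonnegative and has a positive $t$-derivative. The denominator $\Lambda M$ is positive and decreasing in $t$. So the right side of \eqref{eq:slope} has a negative $t$-derivative. Since $dt/dm<0$, we obtain $d^2\ln E/dm^2>0$, and hence also $E''>0$, for all $m\le m_E$.

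{\bf Proof of (a) and (b):} We first show that $E''$ has the sign of $\Psi$. From $hE=m(e^t-1)$ and $dt/dm=-1/(m\Lambda)$, we get
\begin{equation}\label{eq:E2}
hE'(m)=e^t-1-\frac{e^t}\Lambda,\qquad hE''(m)=\frac{e^t}{m\Lambda^3}\,\big(\Lambda-\Lambda^2-\Lambda'\big).
\end{equation}
By \eqref{eq:theta}, $\Lambda'=-t^{-2}+\theta b'-\frac12b^2\theta(1-\theta^2)$. Therefore
\[
\Lambda-\Lambda^2-\Lambda'=\frac1t+\theta b-\frac{2\theta b}t-\theta b'+\frac{\theta b^2}2(1-2\theta-\theta^2),
\]
that is,
\begin{equation}\label{eq:H}
\frac t{\theta b}\big(\Lambda-\Lambda^2-\Lambda'\big)=\frac1{\theta b}+t-2-\frac{tb'}b+\frac{tb}2(1-2\theta-\theta^2).
\end{equation}
Since $\coth t=1+2/(e^{2t}-1)$, we have $tb=1+t-c$. This identity and its derivative give
\[
t=tb+c-1,\qquad-\frac{tb'}b=1-\frac{1-c'}b .
\]
Substitute these for the second and fourth terms on the right of \eqref{eq:H}, and use $3-2\theta-\theta^2=(1-\theta)(3+\theta)$. The right side becomes $\Psi(t)$. Thus
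\begin{equation}\label{eq:E2Psi}
hE''(m)=\frac{e^t\,\theta b}{m\,t\,\Lambda^3}\,\Psi(t).
\end{equation}

Next we show that $\Psi$ is strictly increasing. We have $c>1$ and $c''=2(c-1)/\sinh^2t>0$, so $c'$ increases from $0$ to $1$. Hence $c$ is strictly increasing, and so is $tb$, because $(tb)'=1-c'$. Recall that $\theta\in(0,1)$ and $b>0$ are decreasing. The first term of \eqref{eq:Psi} therefore has a positive increasing numerator and a positive decreasing denominator. The last term is the product of the positive increasing functions $tb/2$ and $3-2\theta-\theta^2$. So $\Psi$ is strictly increasing.

Finally, $\Psi(0+)=1/\theta_0-2$, and $\Psi\ge c-2\to\infty$ as $t\to\infty$. If \eqref{eq:thr} holds, then $\theta_0\le\frac12$ and $\Psi>0$ on $(0,\infty)$. Otherwise $\Psi$ changes sign once, from negative to positive. The signs of $E''$ follow from \eqref{eq:E2Psi}. In the second case, the proof of (c) gave $E''(m_E)>0$, so $m_E<m_C$. \hfill$\blacksquare$

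\section{Proof of Theorem \ref{thm:joint}}\label{app:joint}
We work in logarithmic variables, as in geometric programming, and use the composition and partial minimization rules for convex functions \cite[Section~3.2]{Boyd}.

{\bf Proof of (a):} Let $\mathbf u=(\ln m,\ln q,\ln L)$. In \eqref{eq:lnw}, $\varphi$ is convex and increasing, and its argument is convex in $(t,\mathbf u)$. Hence $\ln w$ is jointly convex in $(t,\mathbf u)$, and the set
\[
\mathcal S\triangleq\{(t,\mathbf u):t>0,\ \ln w-\ln t\le\ln m\}
\]
is convex. Its defining inequality says that $M(t)\le m$, or equivalently $t\ge\ln(1+hP(m))$. So $\mathcal S$ is the epigraph of $\ln(1+hP)$, which is therefore convex. By \eqref{eq:param},
\begin{equation}\label{eq:min}
\ln(h\bar E)=\min_{t:\,(t,\mathbf u)\in\mathcal S}\ \{\ln w+\ln f(t)\}.
\end{equation}
This is a partial minimum of a convex function over a convex set, so it is convex in $\mathbf u$.

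{\bf Proof of (b):} By \eqref{eq:w}, $w$ increases with $q$ and with $L$. Increasing either one therefore shrinks the feasible set of $t$ in \eqref{eq:min} and raises the objective. Increasing $m$ enlarges that set. So both functions in (a) are nondecreasing in $\ln q$ and $\ln L$, and nonincreasing in $\ln m$.

The map $u\mapsto Q(e^u)$ is decreasing, with second derivative $q(q^2-1)e^{-q^2/2}/\sqrt{2\pi}$ at $q=e^u$. It is thus convex for $u\ge0$, and its inverse $\epsilon\mapsto\ln Q^{-1}(\epsilon)$ is convex on $(0,Q(1)]$. Since $\ln m$ is concave, the composition rule shows that $\ln\bar E$ and $\ln(1+hP)$ are convex in $(m,\epsilon)$. Exponentiating the latter gives the convexity of $P$.

{\bf Proof of (c):} For $\epsilon\le Q(1)$, the inequality $\varepsilon(m,p)\le\epsilon$ says that the left side of \eqref{eq:NA} is at least $L$. This is equivalent to $m\ge M(\ln(1+hp))$, and so to $p\ge P(m,\epsilon)$. By (b), the set $\{(m,p,\epsilon):\varepsilon(m,p)\le\epsilon\le Q(1)\}$ is convex. Both assertions follow by taking convex combinations of points $(m,p,\varepsilon(m,p))$ in this set.

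{\bf Proof of (d):} The added term replaces $L$ by $\tilde L(m)=L-\frac12\ln m$. On the stated range, $\tilde L\ge\frac32q^2$ and $\tilde L\ge\frac12$. By the first inequality, the energy equals $\bar E$ evaluated at $(m,q,\tilde L(m))$. It is strictly decreasing by Proposition~\ref{prop:mono}(b) and the monotonicity of $\bar E$ in $L$. By the second inequality,
\[
(\ln\tilde L)''=\frac{\tilde L-\frac12}{2m^2\tilde L^2}\ge0 .
\]
Log-convexity now follows from (a) and the composition rule. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:par}}\label{app:par}
We write $E$ for $E^{(d)}$. For an energy $\Ec>0$, put $p=\Ec/m$ and
\[
\Phi(m,\Ec)\triangleq mC(p)-q\sqrt{mV(p)} .
\]
A \emph{solution} is a pair $(m,\Ec)$ with $\Phi(m,\Ec)=L$. Let $y_i\triangleq h_ip/(1+h_ip)\in(0,1)$, $v_i\triangleq y_i(2-y_i)$ and $A_n\triangleq\sum_iy_i^n$. Then
\[
C=\sum_{n\ge1}\frac{A_n}n,\qquad V=\sum_iv_i=2A_1-A_2\le2C .
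\]
We use the following positive quantities:
\begin{align*}
Y&\triangleq\textstyle\sum_iy_i(1-y_i)^2,& Z&\triangleq\textstyle\sum_iy_i^2(1-y_i)^2,\\
R&\triangleq C-A_1,& X&\triangleq C-V/2=R+A_2/2,\\
B&\triangleq\textstyle\sum_iy_iv_i=2A_2-A_3,& U&\triangleq\textstyle\sum_iy_i^2v_i=A_2-Z,\\
W&\triangleq V-2Y=3A_2-2A_3 .
\end{align*}
Direct differentiation gives $pC'=A_1$, $p^2C''=-A_2$, $pV'=2Y$ and $p^2V''=-6Z$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
A_2^2\le A_1A_3,\qquad B^2\le UV .
\end{equation}
Set $\eta\triangleq q/\sqrt{mV}$ and $\rho\triangleq L/q^2$, so that \eqref{eq:thr} means $\rho\ge\frac32$. Dividing \eqref{eq:NAd} by $mV$ shows that every solution satisfies
\begin{equation}\label{eq:eta}
C/V=\eta+\rho\eta^2 .
\end{equation}

\subsection{The Derivatives of $E$}
The partial derivatives of $\Phi$ are
\begin{equation}\label{eq:partials}
\Phi_m=R-\frac\eta2W,\qquad\Phi_\Ec=C'-\frac\eta2V'=\frac{A_1-\eta Y}p .
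\end{equation}
Since $Y<A_1$, we have $\Phi_\Ec>0$ whenever $\eta\le1$. Suppose that $\eta\le1$ at all solutions with $m$ in some interval. Then $\Phi(m,\cdot)$ has a positive derivative wherever it equals $L$, so the solution is unique for each such $m$. By the implicit function theorem, $E$ is smooth on the interval and $E'=-\Phi_m/\Phi_\Ec$.

To find $E''$, let $\Delta\triangleq E'-p$. For any smooth function $F$, the first and second derivatives of $mF(\Ec/m)$ in the fixed direction $(1,E')$ are $F+F'\Delta$ and $F''\Delta^2/m$. Differentiating $\Phi(m,E(m))=L$ once gives
\[
\Delta=-\frac{C-\eta V/2}{\Phi_\Ec},\qquad V+V'\Delta=\frac{VC'-V'C}{\Phi_\Ec}.
\]
Differentiating twice gives
\[
\Phi_\Ec E''+\Big(C''-\frac\eta2V''\Big)\frac{\Delta^2}m+\frac\eta{4mV}(V+V'\Delta)^2=0 .
\]
By \eqref{eq:eta}, $C>\eta V$, so $\Delta\ne0$. Multiplying the last equation by $mp^2/\Delta^2$ shows that $E''$ has the sign of
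\begin{equation}\label{eq:Omega}
\Omega\triangleq A_2-3\eta Z-\gamma\frac{J^2}V=U-(3\eta-1)Z-\gamma\frac{J^2}V,
\end{equation}
where
\[
\gamma\triangleq\frac\eta{(2-\eta V/C)^2},\qquad J\triangleq\frac{VA_1}C-2Y=W-\frac{VR}C .
\]

\subsection{Monotonicity in Part (a)}
Let $\rho\ge\frac32$ and consider any solution. By \eqref{eq:eta}, $C/V\ge\eta+\frac32\eta^2\ge\frac12+2(\eta-\frac13)$. Hence
\begin{equation}\label{eq:tangent}
3\eta-1\le\frac{3X}{2V}.
\end{equation}
Let $R_1\triangleq R-W/6=\frac23A_3+\sum_{n\ge4}A_n/n$. Then $X=R_1+A_2-A_3/3\le R_1+A_2$. Using \eqref{eq:partials}, \eqref{eq:tangent}, $W\le V$ and \eqref{eq:CS}, we obtain
\begin{align*}
4V\Phi_m&\ge4VR_1-XW\ge3VR_1-A_2W\\
&\ge2VA_3-A_2W=4A_1A_3-3A_2^2>0 .
\end{align*}
So, for fixed $\Ec$, the function $\Phi(\cdot,\Ec)$ has a positive derivative wherever it equals $L$. It follows that $\Phi(m',E(m))>L$ for every $m'>m$. Since $\Phi(m',0+)=0$, the intermediate value theorem gives $E(m')<E(m)$.

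\subsection{Convexity in Part (a)}
Let $\rho\ge\frac32$. We first establish three bounds.

First, every solution with $m\ge\sqrt2\,q^2$ satisfies
\begin{equation}\label{eq:eta89}
\eta<8/9 .
\end{equation}
If some $y_i>4/5$, then $V>24/25$, and $\eta^4\le1/(2V^2)<(8/9)^4$. Suppose instead that all $y_i\le4/5$. The function $(-\ln(1-y)-y)/y^2=\sum_{n\ge2}y^{n-2}/n$ is convex. It equals $\frac12$ at $y=0$, and $(\ln5-0.8)/0.64<1.3$ at $y=4/5$. It is therefore at most $\frac12+y$ on $[0,4/5]$, which gives
\begin{equation}\label{eq:chord}
R\le\tfrac12A_2+A_3,\qquad X\le A_2+A_3\qquad\text{if all }y_i\le4/5 .
\end{equation}
On this range $y_i^2(1+y_i)\le\frac65v_i$, so $X\le\frac65V$. Thus $\eta+\frac32\eta^2\le C/V\le1.7$, and \eqref{eq:eta89} follows. In particular, the criterion \eqref{eq:Omega} applies for $m\ge\sqrt2\,q^2$.

Second, $\eta V/C\le2\eta$, and \eqref{eq:eta} gives $\eta V/C\le1/(1+\frac32\eta)$. Using the former for $\eta\le\frac13$ and the latter otherwise, we get $\eta V/C\le\frac23$. Together with \eqref{eq:eta89}, this yields
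\begin{equation}\label{eq:gamma}
\gamma\le\frac9{16}\eta<\frac12 .
\end{equation}

Third, $J\le B$. Indeed, by $R\ge A_2/2$ and \eqref{eq:CS},
\[
C(B-J)=R(2A_1-2A_2+A_3)-A_1(A_2-A_3)\ge A_1A_3-A_2^2+\tfrac12A_2A_3>0 .
\]

Now let $m\ge\sqrt d\,q^2$, so that $\eta\le d^{-1/4}V^{-1/2}$. We show that $\Omega>0$ in three cases.

\emph{Case 1: all $y_i\le4/5$.} By $V\le2C$, \eqref{eq:chord} and $5A_3\le4A_2$,
\[
-J\le2R-W\le4A_3-2A_2\le B .
\]
Thus $|J|\le B$, and $\gamma J^2/V<U/2$ by \eqref{eq:CS} and \eqref{eq:gamma}. Also, by \eqref{eq:chord},
\[
X+3Z\le4A_2-5A_3+3A_4\le2B .
\]
The arithmetic--geometric mean inequality then gives $3XZ\le B^2\le UV$. By \eqref{eq:tangent}, $(3\eta-1)Z\le U/2$. Hence $\Omega>0$.

In the other two cases some $y_i>4/5$, so that $U>\frac{16}{25}\cdot\frac{24}{25}>\frac35$.

\emph{Case 2: some $y_i>4/5$, and $J\ge0$.} Again $|J|\le B$, so $\gamma J^2/V<U/2$. Since
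\[
y_i^2(1-y_i)^2=v_i\cdot y_i(1-y_i)\cdot\frac{1-y_i}{2-y_i}\le\frac{v_i}8,
\]
we have $Z\le V/8$. If $3\eta\le1$, then $\Omega>0$ at once. Otherwise,
\[
(3\eta-1)Z\le\frac{3\sqrt V-V}8\le\frac9{32}<\frac U2,
\]
and again $\Omega>0$.

\emph{Case 3: some $y_i>4/5$, and $J<0$.} Here $|J|\le2Y\le V$, so $\gamma J^2/V\le\frac98\eta Y$ by \eqref{eq:gamma}. Since $(1-y)(y+\frac38)\le(\frac{11}{16})^2<\frac12$,
\[
3\eta Z+\gamma\frac{J^2}V\le3\eta\sum_iy_i(1-y_i)^2\Big(y_i+\frac38\Big)\le\frac32\,\eta\sum_iy_i(1-y_i).
\]
The last sum is at most $V/2$, and it is at most $\sqrt{dZ}$ by the Cauchy--Schwarz inequality. It is therefore at most the geometric mean $(V/2)^{1/2}(dZ)^{1/4}$ of these bounds. Hence
\[
3\eta Z+\gamma\frac{J^2}V\le\frac3{2\sqrt2}Z^{1/4}\le4\Big(\frac Z{125}\Big)^{1/4}\le Z+\frac35 .
\]
The last step is the arithmetic--geometric mean inequality for $Z,\frac15,\frac15,\frac15$. Since $A_2=U+Z$, we conclude that $\Omega\ge U-\frac35>0$. This proves (a).

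\subsection{Proof of Part (b)}
Let $\rho<\frac32$. Since $V\le2C$, every solution satisfies $mC-q\sqrt{2mC}\le L$, so $mC$ is bounded over all solutions. Thus $p\to0$ as $m\to\infty$, uniformly over solutions. In this limit,
\[
C/V\to\tfrac12,\qquad R/A_2\to\tfrac12,\qquad W/A_2\to3,\qquad Z/A_2\to1 .
\]
By \eqref{eq:eta}, $\eta$ tends to the positive root $\eta_\infty$ of $\eta+\rho\eta^2=\frac12$, and $\frac13<\eta_\infty<\frac12$. So for large $m$ we have $\eta\le1$, and the derivative formulas above apply. Moreover,
\[
\frac{\Phi_m}{A_2}\to\frac{1-3\eta_\infty}2<0,\qquad\frac\Omega{A_2}\le1-\frac{3\eta Z}{A_2}\to1-3\eta_\infty<0 .
\]
Hence $E'>0$ and $E''<0$ for all large $m$.

\subsection{Proof of Part (c)}
Put $m=\sqrt d\,q^2/36$, with $d$ so large that $m>\sqrt2\,q^2$. Take $p=1$, and choose $h_2,\dots,h_d$ so that $y_2=\dots=y_d=1/(2\sqrt d)$. For each large $h_1$, define $L$ by \eqref{eq:NAd}. Then $L$ is continuous in $h_1$ and tends to infinity with it. So there are arbitrarily large $h_1$ for which $N=L/\ln2$ is an integer satisfying \eqref{eq:thr}. For these $h_1$, \eqref{eq:eta89} shows that $p=1$ is the only solution of \eqref{eq:NAd} at this $m$, and that the criterion \eqref{eq:Omega} applies.

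As $h_1\to\infty$ with $d$ fixed, we have $y_1\to1$ and $C\to\infty$. Hence $\Omega$ tends to
\[
\Omega_d\triangleq A_2-3\eta Z-\eta Y^2/V,\qquad\text{evaluated at }y_1=1 .
\]
As $d\to\infty$, the quantities in this expression satisfy
\[
A_2\to\tfrac54,\qquad Z\to\tfrac14,\qquad Y\sim\tfrac12\sqrt d,\qquad V\sim\sqrt d,\qquad\eta\sim6/\sqrt d .
\]
Therefore $\Omega_d\to\frac54-\frac32<0$. For every large $d$, a sufficiently large admissible $h_1$ thus gives $E''(m)<0$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Uysal} E. Uysal-Biyikoglu, B. Prabhakar, and A. El Gamal, ``Energy-efficient packet transmission over a wireless link,'' \emph{IEEE/ACM Trans. Netw.}, vol.~10, no.~4, 2002.
\bibitem{Wang} X. Wang and Z. Li, ``Energy-efficient transmissions of bursty data packets with strict deadlines over time-varying wireless channels,'' \emph{IEEE Trans. Wireless Commun.}, vol.~12, no.~5, 2013.
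\bibitem{PPV} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, 2010.
\bibitem{Xu16} S. Xu, T.-H. Chang, S.-C. Lin, C. Shen, and G. Zhu, ``Energy-efficient packet scheduling with finite blocklength codes: Convexity analysis and efficient algorithms,'' arXiv:1603.03133, 2016.
\bibitem{Xu20} Y. Xu, C. Shen, T.-H. Chang, S.-C. Lin, Y. Zhao, and G. Zhu, ``Transmission energy minimization for heterogeneous low-latency NOMA downlink,'' arXiv:1806.09144, 2018.
\bibitem{Sun17} C. Sun, C. She, and C. Yang, ``Energy-efficient resource allocation for ultra-reliable and low-latency communications,'' arXiv:1707.09720, 2017.
\bibitem{Ren} H. Ren, C. Pan, Y. Deng, M. Elkashlan, and A. Nallanathan, ``Joint power and blocklength optimization for URLLC in a factory automation scenario,'' \emph{IEEE Trans. Wireless Commun.}, vol.~19, no.~3, 2020.
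\bibitem{Sun19} C. Sun, C. She, C. Yang, T. Q. S. Quek, Y. Li, and B. Vucetic, ``Optimizing resource allocation in the short blocklength regime for ultra-reliable and low-latency communications,'' \emph{IEEE Trans. Wireless Commun.}, vol.~18, no.~1, 2019.
\bibitem{Zhu} Y. Zhu, Y. Hu, X. Yuan, M. C. Gursoy, H. V. Poor, and A. Schmeink, ``Joint convexity of error probability in blocklength and transmit power in the finite blocklength regime,'' arXiv:2209.14923, 2022.
\bibitem{Tan} V. Y. F. Tan and M. Tomamichel, ``The third-order term in the normal approximation for the AWGN channel,'' arXiv:1311.2337, 2013.
\bibitem{Yang} W. Yang, G. Durisi, T. Koch, and Y. Polyanskiy, ``Quasi-static multiple-antenna fading channels at finite blocklength,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~7, 2014.
\bibitem{Boyd} S. Boyd and L. Vandenberghe, \emph{Convex Optimization}. Cambridge University Press, 2004.
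\end{thebibliography}
\end{document}
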